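# An asymptotically sharp existence threshold for partial synchronization in weakly leaky, strongly coupled neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how broad the pulses can be before partial synchronization ceases to exist in an infinite ensemble of integrate-and-fire neurons with excitatory α-pulses, in the limit of vanishing leak. Let $g<1$ be the coupling and $L$ the ratio of the firing period to the pulse width. The splay state undergoes its Hopf bifurcation at $L=2\pi/\sqrt{1-g}$. We show that, in the reduced equations of Mohanty and Politi, this bifurcation is supercritical for $g<4/5$ and subcritical for $g>4/5$. As $g\to1$, partially synchronized states already exist at $L\sim c_*\ln[1/(1-g)]$, where $c_*\approx7.486$ is the minimum of an elementary function, and this constant is optimal. Above the threshold we construct quasi-periodically firing solutions of the exact model along a sequence of leaks tending to zero. Below it we exclude, for all small leaks, collective oscillations with a positive continuous firing rate and a bounded period. The stability of the constructed states is not addressed.

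## I. Introduction

The onset of collective motion in a population of oscillators is usually located by finding where the incoherent state becomes unstable [1]. This criterion is local: it says nothing about oscillations of finite amplitude that may coexist with a stable incoherent state. It is therefore useful to have a model in which one can determine how far the oscillations really extend.

A natural candidate is the ensemble of leaky integrate-and-fire (LIF) neurons with excitatory pulses of width $1/\alpha$. Abbott and van Vreeswijk computed the spectrum of its asynchronous, or splay, state [2]. Van Vreeswijk then discovered that, beyond a critical value $\alpha_c$, the mean field becomes periodic while the neurons fire quasi-periodically [3]. This regime is called partial synchronization (pS). Mohanty and Politi described it by exact delayed equations and reduced them formally, for a weak leak, to three ordinary differential equations [4]. Integrating the latter at coupling $g=0.4$, they found a supercritical Hopf bifurcation.

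Later, pS was found in phase oscillators [5,6] and in quadratic integrate-and-fire neurons [7]. For LIF neurons, Zillmer *et al.* observed that $\alpha_c$ diverges as $g\to1$ [8]. Politi and Rosenblum obtained a continuous onset by a weak-coupling expansion and left large couplings as an open problem [9]. In noisy networks, local Hopf bifurcations have been established rigorously [10], and subcritical transitions have been found with electrical coupling [11]. We know of no earlier determination of the range of existence of pS in the model of Refs. [3,4].

Here we determine this range asymptotically, letting first the leak tend to zero and then $g$ tend to one. The transition changes its nature at exactly $g=4/5$, and the ratio between the existence threshold and $\alpha_c$ vanishes as $g\to1$. We first analyse the reduced equations globally. We then transfer both existence and non-existence to the exact model, treating the small divisors with a device due to Herman [12].

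## II. Modelling weakly leaky neurons

As in Ref. [4], the potential $\phi$ of each neuron and the mean field $E$ obey

$$\dot\phi=a+\lambda(1-\phi)+gE,\qquad \ddot E+2\alpha\dot E+\alpha^2E=\alpha^2J .\tag{1}$$

Here $a,\lambda>0$ and $0<g<1$, the potential is reset from 1 to 0, and $J$ is the firing rate.

A *periodic state* is a positive continuous rate $J$ of some period $\Pi$, together with its periodic field $E$, that is self-consistent in the following sense. If a neuron reset at time $t$ fires next at time $F(t)$, then $\int_t^{F(t)}J=1$ for every $t$. A constant $J$ gives the splay state. The number $\rho=1/\int_0^\Pi J$ is the ratio of the mean inter-spike interval to $\Pi$. The neurons fire quasi-periodically when $\rho$ is irrational.

We set

$$\varepsilon=1-g,\qquad D=\ln\frac1\varepsilon,\qquad P=\frac\varepsilon a,\qquad L=\alpha P,\qquad L_c=\frac{2\pi}{\sqrt\varepsilon},$$

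where $P$ is the firing period at $\lambda=0$. For fixed $a$ and $g$ we use two terms.

* *pS exists at $L$* if there are leaks $\lambda_k\to0$ and periodic states with irrational $\rho_k\uparrow1$ and $\Pi_k\to P$, whose fields converge locally uniformly to a nonconstant function.
* *Oscillations are excluded at $L$* if, for every $M$ and all sufficiently small $\lambda$, every periodic state of period at most $M$ has constant $J$.

**Theorem 1.** *(a) If $L<L_c$ and $\lambda$ is small enough, all nontrivial eigenvalues of the splay state have negative real part.*

*(b) The reduced equations (7) below have a Hopf bifurcation at $L_c$. The emerging branch lies in $L>L_c$ if $g<4/5$, and in $L<L_c$ if $g>4/5$.*

*(c) If $g<4/5$, pS exists at every $L>L_c$. If $g>4/5$, it exists at every $L>L_1$ for some $L_1<L_c$, with a limiting amplitude bounded away from zero for $L$ near $L_c$.*

To state the main result, define

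$$c(\sigma)=\sigma\left(1-\sqrt{\frac{\sigma}{e^\sigma-1}}\right)^{-2},\qquad c_*=\min_{\sigma>0}c(\sigma)=c(\sigma_*).$$

The minimum is attained, since $c$ diverges at $0$ and at $\infty$. Numerically, $\sigma_*\approx4.62$ and $c_*\approx7.486$.

**Theorem 2.** *For every $\eta>0$ there is $g_0<1$ such that, for $g_0<g<1$, pS exists at every $L>(c_*+\eta)D$, and oscillations are excluded at every $L<(c_*-\eta)D$.*

**Exact relations.** From now on time is measured in units of $1/\alpha$, and $\langle\cdot\rangle$ denotes a time average. With $\nu=\lambda/\alpha$, $v=P(a+gE)$, $n=gPJ$ and $X=L\phi$, a periodic state satisfies

$$X'=v+\nu(L-X),\qquad v''+2v'+v=\varepsilon+n,\qquad \int_t^{F(t)}n=gL .\tag{2}$$

Since $v>\varepsilon$, we have $F(t)-t\le L/\varepsilon$ and $\int_t^{F(t)}v=L+O(\nu)$. Hence $\langle n\rangle/\langle v\rangle=g+O(\nu)$. Together with $\langle n\rangle=\langle v\rangle-\varepsilon$, this gives $\langle v\rangle=1+O(\nu)$.

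Let $Y$ be the periodic solution of $Y'=\nu(v-Y)$, and put

$$w=t+\nu^{-1}\ln Y,\qquad f(x)=\nu^{-1}\ln(1+\nu L/x).$$

At $\nu=0$ we set $f(x)=L/x$. Between two spikes, $X-L-Y/\nu$ decays as $e^{-\nu t}$. The firing map is therefore determined by

$$w(F(t))=w(t)+f(Y(t)).\tag{3}$$

Direct differentiation gives

$$w'=v/Y,\qquad \big(w+f(Y)\big)'=w'\,e^{\nu[f(v)-f(Y)]}.\tag{4}$$

Since $n(F)F'=n$, the function $\zeta=\ln(w'/n)$ obeys $\zeta\circ F-\zeta=\nu[f(v)-f(Y)]$. This is a form of the delayed equation of Ref. [4]. Averaging it over the invariant measure $n\,dt$ yields

$$\langle nf(v)\rangle=\langle nf(Y)\rangle .\tag{5}$$

**The splay state.** Its inter-spike interval is $T=L+O(\nu)$. Its nontrivial eigenvalues are the roots $s\neq0$ of [2,8]

$$(1+s)^2(s+\nu)(1-e^{-sT})=\frac nv\,s\,\big(1-e^{-(s+\nu)T}\big).\tag{6}$$

Let $L<L_c$, and suppose that roots with $\operatorname{Re}s\ge0$ exist along a sequence $\nu\to0$. Then

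$$(1+s)^2\Big(1+\frac\nu s\Big)=\frac nv\left[e^{-\nu T}+\frac{1-e^{-\nu T}}{1-e^{-sT}}\right].$$

The left side has modulus at least 1, while $n/v\to g<1$. Thus $e^{-sT}\to1$, that is, $s=2\pi ij/T+o(1)$ with $j$ an integer.

If $j\ne0$, the real part of the left side is at most $1-(2\pi/L)^2+o(1)$, and that of the right side is at least $g+o(1)$. This contradicts $L<L_c$. If $j=0$, dividing (6) by $s(s+\nu)T$ gives $1=g$ in the limit. This proves Theorem 1(a).

## III. Perturbative analysis

Writing the inter-spike interval as $P+\lambda\tau(t)$, Mohanty and Politi found that $J\tau$ is constant to leading order, and obtained closed equations for $\tau$ and $E$. In the variables $h=-\alpha\tau(a+gE)$ and $b=-\alpha gJ\tau$, their equations read

$$h'=v-1,\qquad v''+2v'+v=\varepsilon+yv,\qquad y=\frac bh .\tag{7}$$

The constant $b$ is unknown and the period $L$ is prescribed. A *cycle* will mean a nonconstant $L$-periodic solution with $h\ne0$ and $n=yv>0$. The period need not be minimal. The link between (7) and (2) is proved in Sec. V.

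**Identities and bounds.** On a cycle, $\langle v\rangle=1$. Both $v$ and $p=v+v'$ exceed $\varepsilon$, have mean 1, and decay no faster than $e^{-t}$. Both are therefore at most $L/(1-e^{-L})\le1+L$. With $\psi=\ln v$ and $r=p/v>0$, we have

$$\psi'=r-1,\qquad r'=y+\frac\varepsilon v-r^2 .\tag{8}$$

We shall use four identities:

$$\langle y\rangle=g,\qquad g\langle h\rangle=b+2\langle(v-1)^2\rangle,\tag{9}$$

$$\langle\psi'^2\rangle=\varepsilon\Big\langle\frac{(v-1)^2}v\Big\rangle,\qquad \langle\psi'^2(2+\psi')\rangle=\frac1b\langle y^2\psi\,(v-1)\rangle .\tag{10}$$

For (9), average the second equation of (7) against $1$ and against $h$, noting that $yv=y+bh'/h$. For (10), average the second equation of (8) against $1$ and against $\psi'$, noting that $y'=y^2(1-v)/b$.

By (9), $b(\langle h\rangle\langle1/h\rangle-1)>0$. Hence $b$ and $h$ are positive on every cycle. In other words $\tau<0$: the neurons are faster than the field, as observed in Ref. [4].

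Introduce $\sigma=g^2L/b$. Since $h'>-g$, for any $t$ we have

$$gL=\int_{t-L}^ty\ \ge\ \frac bg\ln\Big(1+\frac{gL}{h(t)}\Big),$$

and hence

$$\max y\le\frac{e^\sigma-1}{\sigma}.\tag{11}$$

Moreover $2+\psi'>1$ and $v\ln v/(v-1)\le1+\ln(1+L)$. Comparing the two identities in (10), we obtain

$$\varepsilon b\le(\max y)^2\,[1+\ln(1+L)].\tag{12}$$

**Shape of the cycles.** System (7) is competitive, so a standard argument applies [13]. The vector $(H,U,W)=(h',-v',p')$ satisfies

$$H'=-U,\qquad U'=-U-W,\qquad W'=-W-yU-(yv/h)H .$$

It never vanishes on a cycle. If its components were all nonnegative, or all nonpositive, at some time, then $H$ would have a strict constant sign at all earlier times. This is impossible, because $h$ is periodic. Consequently

$$v'=0\quad\Longrightarrow\quad(v-1)\,v''<0 .$$

Thus the zeros of $v-1$ are simple, and $v$ has exactly one critical point between consecutive zeros. We call a cycle *simple* if $v-1$ has two zeros per period.

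**The Hopf bifurcation.** The fixed point $v=1$, $h=b/g$ has characteristic polynomial $s^3+2s^2+\varepsilon s+g^2/b$. It has roots on the imaginary axis only at $b_c=g^2/(2\varepsilon)$. There the pair $\pm i\sqrt\varepsilon$ crosses transversally, because $3s^2+4s+\varepsilon$ has real part $-2\varepsilon\neq0$. The corresponding period is $L_c$. For $a=0.3$ and $g=0.4$ this gives $\alpha_c=4.0558$, in agreement with the numerical value in Ref. [4].

The Hopf theorem [14] provides a locally unique branch

$$v=1+A\cos\omega t+A^2\operatorname{Re}(\beta e^{2i\omega t})+O(A^3),$$

where $A$ is the amplitude of the first harmonic, and $\omega$ and $b$ are even in $A$. To leading order, with $\omega=\sqrt\varepsilon$, the second harmonic of $h(v''+2v'+v-\varepsilon)=bv$ gives

$$\Big[\frac g{2\varepsilon}(4i\omega-3\varepsilon)+\frac g{2i\omega}\Big]\beta+\frac{g+2i\omega}{2i\omega}=0,\qquad\text{so}\qquad\beta=\frac{g+2i\omega}{3g(1+i\omega)} .$$

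Hence $\operatorname{Re}\beta=1/(3g)$ and $|\beta|^2=(2-g)/(9g^2)$.

The first identity in (10) can be written as $\langle[v''+\varepsilon(v-1)]/v\rangle=0$. The first two harmonics of $1/v$ have leading coefficients $-A$ and $(\frac12-\beta)A^2$. It follows that

$$\omega^2/\varepsilon=1+3\big(\tfrac12\operatorname{Re}\beta-|\beta|^2\big)A^2+O(A^4),$$

that is,

$$\frac L{L_c}=1+\frac{4-5g}{12g^2}\,A^2+O(A^4).\tag{13}$$

This proves Theorem 1(b).

**Absence of singular limits.** To follow the cycles far from the bifurcation, we must rule out the formation of exactly synchronous clusters.

**Lemma 1.** *Let $v\ge\varepsilon$ be continuous, $\mu\ge0$ a locally finite measure, and $h$ a function that does not change sign, all periodic with a common period. Suppose that, for some real $b$,*

$$h'=v-1,\qquad v''+2v'+v=\varepsilon+\mu,\qquad h\mu=bv\,dt .$$

*Then either $v\equiv1$ or $(h,v)$ is a cycle.*

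*Proof.* If $b\ne0$, the zero set of $h$ is Lebesgue-null, and $\mu=(bv/h)\,dt$ outside it. Since $h$ is Lipschitz, a zero of $h$ would make $\mu$ locally infinite. So $h$ has no zeros and (7) holds.

If $b=0$, then $h=h'=0$ on the support of $\mu$. This support is nonempty, because $\mu$ has mean $g$. In a gap of the support, $v-\varepsilon=(k_0+k_1t)e^{-t}$. This function equals $g$ at both ends of the gap and, by Rolle's theorem for $h$, at an interior point. But a straight line cannot meet $ge^t$ three times. Hence there are no gaps, $h\equiv0$ and $v\equiv1$. ∎

**Lemma 2.** *Fix $g$. A sequence of simple cycles with periods $L_k\to L\in(0,\infty)$ has a subsequence that either converges smoothly, together with $b_k$, to a simple cycle, or tends to the Hopf point along the branch (13).*

*Proof.* The $v_k$ are uniformly bounded and Lipschitz, and $\langle n_k\rangle=g$. We may thus assume that $v_k\to v$, $n_k\,dt\to\mu$ and $b_k\to b\in[0,\infty]$.

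By (9), $h_k$ takes the value $b_k/g$, so $h_k-b_k/g$ is bounded. If $b=\infty$, then $y_k\to g$ uniformly, contradicting (12). Hence we may assume that $h_k$ converges, and Lemma 1 applies. If $v\not\equiv1$, the limit is a cycle and the convergence is smooth. The limit is simple because the zeros of $v-1$ are simple.

Now let $v\equiv1$, and put $\Delta^2=\langle(v_k-1)^2\rangle\to0$. Suppose first that $b=0$. By (10),

$$b_k\le C(\max h_k)^2\le C'(b_k^2+\Delta^2).$$

Thus $b_k=O(\Delta^2)$ and $\max h_k=O(\Delta)$, while (9) gives $\langle h_k\rangle=O(\Delta^2)$. By the Cauchy–Schwarz inequality and (10),

$$\Delta^2=-\langle h_kv_k'\rangle\le\big(\langle h_k\rangle\max h_k\big)^{1/2}\langle v_k'^2\rangle^{1/2}=O(\Delta^{5/2}),$$

which is absurd.

So $b>0$, and the cycles shrink to the fixed point. Their normalized deviations converge, along a subsequence, to a nonzero $L$-periodic solution of the linearized equation. This forces $b=b_c$ and, since the cycles are simple, $L=L_c$. Local uniqueness places them on the branch (13). ∎

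## IV. The strong coupling limit

The origin of the logarithm can be seen directly in (7). Between two bursts the input $v$ drops to about $\varepsilon$, while $y$, which is $g$ times the density of neurons at threshold, increases. Once $y>1$, the activity grows exponentially, and it regains the factor $1/\varepsilon$ in a time of order $D$. A similar delay occurs when a laser is swept through its threshold [15]. We now turn this picture into two matching bounds. In this section $C$ denotes positive absolute constants.

**Proposition 1.** *For every $0<g<1$, every cycle satisfies $L>1.4$ and*

$$D\le\frac L{c_*}+\sqrt L+4\ln L+C .\tag{14}$$

*Proof.* Let $R=\max|\psi|$. The function $\psi$ vanishes somewhere, so $\langle\psi^2\rangle\le(L/\pi)^2\langle\psi'^2\rangle$. Also $(v-1)^2/v\le\psi^2e^R$. Hence (10) gives

$$\pi^2\le\varepsilon L^2e^R .$$

Since $\psi'>-1$, we have $R\le L$, and therefore $L>1.4$.

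If $\varepsilon L^3\ge1$, inequality (14) is immediate. Otherwise $e^R>\pi^2L>\max v$, and so $\min v=e^{-R}<\varepsilon L^2<1/L$. There is then an interval $I=[t_0,t_1]$, shorter than $L$, on which $v$ passes from $\varepsilon L^2$ to $1/L$ while staying between these values. Along $I$, $\psi$ gains $D-3\ln L$.

On $I$ the function $y$ increases and $\varepsilon/v\le L^{-2}$. For a constant $B>0$, the function $B+1/(t-t_0)$ is a supersolution of $r'=B^2-r^2$. Comparison in (8) therefore yields

$$r(t)\le\sqrt{y(t)}+\frac1L+\frac1{t-t_0}.$$

During the first unit of time, $\psi$ gains at most $\sqrt L$, because $\langle\psi'^2\rangle=\varepsilon\langle1/v-1\rangle<1$. Integrating the bound on $r$ over the rest of $I$, we find

$$D-3\ln L\le\sqrt L+1+\ln L+\int_I(\sqrt y-1)_+\,dt .$$

On $I$ we have $-h'\ge1-1/L$, and (11) gives $h\ge h_0:=b\sigma/(e^\sigma-1)$. Since

$$\int_{h_0}^b\Big(\sqrt{b/h}-1\Big)dh=\big(\sqrt b-\sqrt{h_0}\big)^2=\frac{g^2L}{c(\sigma)},\tag{15}$$

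the integral over $I$ is at most $(1-1/L)^{-1}L/c_*\le L/c_*+C$. ∎

We next show that the simple cycles with $\sigma=\sigma_*$ saturate this bound.

**Proposition 2.** *Along any sequence of simple cycles with $\sigma=\sigma_*$ and $g\to1$, one has $L/D\to c_*$.*

*Proof.* By Proposition 1, $L\to\infty$, and only the upper bound remains to be proved. We have $b=g^2L/\sigma_*$ and $h\le b/g+L$. With (11), this shows that $1/C\le y\le C$. In particular $y^2/b\ge\kappa:=1/(CL)$. By (12), $\varepsilon\sqrt L\to0$.

*Step 1: the burst is short.* Fix $0<\xi<1$. We claim that the arc $\{v\ge\xi\}$ has length $O(\sqrt{L/\xi})$.

On each of the two arcs between the zeros of $v-1$, set $(u,z)=\pm(1-v,\,y-g)$, with the sign chosen so that $u>0$. Then

$$u''+2u'+\varepsilon u=-vz,\qquad z'\ge\kappa u .$$

Let $\Lambda=K/\sqrt{\xi\kappa}$, with $K$ a large absolute constant. Eventually $1\le\Lambda\le1/\varepsilon$. Suppose that $v\ge\xi$, $u>0$ and $z\neq0$ on an interval of length $\Lambda$, which we call $[0,\Lambda]$.

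If $z>0$ there, then $u''+2u'\le-\xi\kappa\int_0^tu$. Multiplying by $\varphi=\sin^2(\pi t/\Lambda)$ and integrating by parts gives

$$\int_0^\Lambda u\Big[\varphi''-2\varphi'+\xi\kappa\int_t^\Lambda\varphi\Big]dt\le0 .$$

On the last quarter of the interval, $\varphi''\ge0\ge\varphi'$. Elsewhere $|\varphi''-2\varphi'|\le C/\Lambda$ and $\int_t^\Lambda\varphi\ge\Lambda/C$. For large $K$ the bracket is thus positive, a contradiction.

If $z<0$ there, then $z$ has been negative since the beginning of the arc, where $u=0$ and $u'>0$. The operator acting on $u$ factors as $(\partial_t+1+\sqrt g)(\partial_t+1-\sqrt g)$. Hence $u'+(1-\sqrt g)u$ stays positive, and $ue^{\varepsilon t}$ increases. With $u_0=u(\Lambda/2)$, we get $u\le eu_0$ on the first half of the interval and $u\ge u_0/e$ on the second. Since $-z(t)\ge\kappa\int_t^\Lambda u$, on the first half

$$u''+2u'+\varepsilon u\ge\xi\kappa\Lambda u_0/(2e).$$

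Integrating against $\sin^2(2\pi t/\Lambda)$ over that half gives $K^2u_0\le Cu_0$. This is again false for large $K$.

The two zeros of $v-1$ and the two zeros of $y-g$ cut $\{v\ge\xi\}$ into at most five intervals. Its length is therefore at most $5\Lambda$, which proves the claim.

*Step 2: $h$ is a sawtooth.* Let $\xi\to0$ slowly. We obtain an arc $I$ of length $L-o(L)$ on which $v=o(1)$. There $h$ decreases from a value $h_1$ to a value $h_2$, with $h_1-h_2=L+o(L)$. Since $y$ is bounded, (9) gives $gL=b\ln(h_1/h_2)+o(L)$. Hence $h_1/h_2\to e^{\sigma_*}$, and

$$\frac{h_2}b\to\frac{\sigma_*}{e^{\sigma_*}-1}<1,\qquad\frac{h_1}b\to\frac{\sigma_*}{1-e^{-\sigma_*}}>1 .$$

*Step 3: the gain is at most $D$.* Let $I'\subset I$ be the part where $h\le b$. There $y\ge1$ and $y$ increases. By (8), the function $Z=(\sqrt y-r)_+$ obeys $Z'\le(\sqrt y)'-Z$ almost everywhere on $I'$. Thus $\int_{I'}Z\le\max\sqrt y\le C$.

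On $I'$ we have $-D<\psi<0$ and $|h'|<1$. The integral in (15) then yields

$$D\ge\int_{I'}(r-1)\,dt\ge\big(\sqrt b-\sqrt{h_2}\big)^2-C=\frac L{c_*}+o(L).\qquad∎$$

## V. Back to the LIF ensemble

### A. Construction of quasi-periodic states

**A fixed-point problem.** We parametrize time by the normalized spike count $\theta$, which increases by 1 in a period $\Pi$ and by $\rho=1-\delta$ between two spikes of one neuron. The unknown is $x=(\chi,\Pi,b)$, where $\chi$ has zero mean in the Sobolev space $H^1(\mathbb R/\mathbb Z)$, and $\Pi,b>0$. Given $x$ and a small $\delta\ge0$, set

$$q=\frac{dt}{d\theta}=\frac{\Pi e^\chi}{\int_0^1e^\chi},\qquad n=\frac{gL}{\rho q},\qquad\nu=\frac{g\delta}b .$$

Let $p,v,Y$ be the periodic solutions of

$$p_\theta=q(\varepsilon-p)+gL/\rho,\qquad v_\theta=q(p-v),\qquad Y_\theta=\nu q(v-Y).$$

For $\nu=0$ we take $Y=\langle v\rangle$, which is the limit as $\nu\to0$. By the explicit solution formulas, these functions lie in $H^2$ and depend smoothly on $(x,\delta)$. The bounds are uniform when $\chi$ is bounded in $H^1$ and $\Pi,b$ range over compact subsets of $(0,\infty)$.

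Let $S_\delta$ remove the mean and multiply the $k$th Fourier coefficient by $\delta/(1-e^{-2\pi ik\delta})$. For $S_0$ the factor is $1/(2\pi ik)$. Consider the equation $x=\mathcal G_\delta(x)$ given by

$$\chi=\frac gbS_\delta[f(Y)-f(v)]+\Big[\ln\frac Yv\Big]_0,\qquad\Pi=\frac1\rho\int_0^1f(Y)\,d\theta,\qquad b=b+v(0)-1,\tag{16}$$

where $[\cdot]_0$ removes the mean in $\theta$.

*For irrational $\delta>0$, a solution of (16) is a periodic state.* Indeed, $w_\theta=qv/Y$. The first equation and (4) say that, for some constant $k_0$,

$$w_\theta(\theta+\rho)=e^{k_0}\big(w+f(Y)\big)_\theta(\theta).$$

Both derivatives have integral $\Pi$, so $k_0=0$. Therefore $w(\theta+\rho)-w(\theta)-f(Y(\theta))$ is constant, and the second equation makes it zero. By (3), the firing map is $\theta\mapsto\theta+\rho$. Finally, $\int_t^{F(t)}n=gL$ holds by construction.

*For $\delta=0$, the nonconstant solutions of (16) are the cycles with $v(0)=1$.* Here $Y=\varepsilon+gL/\Pi$, so the second equation gives $\Pi=L$ and $Y=1$. The first gives $(\ln qv)_\theta=(gL/b)(k_1-1/v)$ for some constant $k_1$. Multiplying by $qv$ and integrating shows that $k_1=1$. Thus $h=bqv/(gL)$ satisfies (7). The steps can be reversed.

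**The degree at $\delta=0$.** The map $\mathcal G_0$ is compact, because $H^2$ embeds compactly in $H^1$. We work in the open set where $v-1$ has exactly two zeros, both simple, and $v_\theta(0)>0$. The fixed points in this set form the set $\Sigma_L$ of simple cycles.

Every compact, relatively open part of $\Sigma_L$ has a Leray–Schauder degree. This degree is additive, and it is constant along compact, relatively open families parametrized by $L$ [16]. By Lemma 2, the degree of $\Sigma_L$ is therefore constant on each side of $L_c$. It is zero for $L<L_c$, since $\Sigma_L$ is empty for $L\le1.4$.

Let $g\ne4/5$. For $L$ near $L_c$, Lemma 2 splits $\Sigma_L$ into two parts. One is the small cycle (13), present on one side of $L_c$ only. The other is a compact family of *large* cycles, whose amplitudes are bounded away from zero and whose degree is constant across $L_c$.

The small cycle has degree $\pm1$. To see this, recall how the Hopf branch is obtained [14]: after division by $A$, the periodic problem has an invertible derivative with respect to the shape, $b$ and the period. Hence, for small $A\neq0$, the only solutions of the linearized problem are combinations of the time shift and the tangent to the branch. Fixing $L$ eliminates the tangent, because $dL/dA\neq0$ by (13). The condition $v(0)=1$ eliminates the shift. Since (16) at $\delta=0$ is this same problem after a smooth change of the time variable, the fixed point is nondegenerate.

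It follows that $\Sigma_L$ has degree $\pm1$ for all $L>L_c$. If $g>4/5$, the small cycle lies on the side $L<L_c$, where the total degree is zero. In that case the large cycles have degree $\pm1$ throughout a neighbourhood of $L_c$.

Now let $g$ be close to 1, and let $\Sigma_L^+$ be the part of $\Sigma_L$ where $\sigma>\sigma_*$. Three facts determine its degree.

* By Proposition 2, no simple cycle with $L>(c_*+\eta)D$ has $\sigma=\sigma_*$.
* The Hopf point has $\sigma=4\pi\sqrt\varepsilon<\sigma_*$.
* By (11) and (12), $\sigma\le\sigma_*$ implies $\varepsilon g^2L\le C[1+\ln(1+L)]$. Thus $\Sigma_L^+=\Sigma_L$ for large $L$.

By the first two facts and Lemma 2, the degree of $\Sigma_L^+$ is constant for $L>(c_*+\eta)D$. By the third, it equals $\pm1$.

**Switching on the leak.** Take $\delta=1/(m+\sqrt2)$, with $m$ a large integer. We claim that

$$\|S_\delta-S_0\|_{H^2\to H^1}\le C\delta .\tag{17}$$

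Let $j$ be the integer nearest to $k\delta$. If $j=0$, the two multipliers differ by at most $C\delta$. If $j\ne0$, then $|j|\le2|k|\delta$, and

$$|k\delta-j|=\delta\,|k-jm-j\sqrt2|\ge\frac{\delta}{4|j|}\ge\frac1{8|k|}.$$

In this case both multipliers are at most $C\delta|k|$. This proves (17). As in Herman's method [12], the one derivative lost to the small divisors is recovered because we work with the logarithm of the differentiated equation.

Take any of the above sets of degree $\pm1$, and a small closed isolating neighbourhood of it. There, by (17), $\mathcal G_\delta$ is uniformly $O(\delta)$-close to $\mathcal G_0$. It is also the sum of a compact map and a map with Lipschitz constant $O(\delta)$.

The Leray–Schauder degree extends, with its homotopy invariance, to sums of a compact map and a strict contraction [16]. So $\mathcal G_\delta$ has a fixed point in the neighbourhood for every large $m$. Since $\mathcal G_0$ is compact, a subsequence of these points converges to a cycle of the chosen set. They are periodic states with irrational $\rho=1-\delta$ and with leak $\lambda=\alpha g\delta/b\to0$. This proves Theorem 1(c) and the existence part of Theorem 2.

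### B. Exclusion of oscillations

For $g$ close to 1 and $L<(c_*-\eta)D$, we have $L<L_c$, and Proposition 1 shows that there is no cycle. The following statement therefore completes the proof of Theorem 2.

**Proposition 3.** *Fix $g$ and $L<L_c$. If nonconstant periodic states with bounded periods exist along a sequence $\nu_k\to0$, then (7) has a cycle of period $L$.*

*Proof.* We pass to subsequences freely. Replacing the periods by multiples, we may assume that $\Pi_k\to\Pi>0$. Since $\langle v_k\rangle\to1$ and $\langle n_k\rangle\to g$, the $v_k$ are uniformly bounded and Lipschitz. Hence $v_k\to v$ and $Y_k\to1$ locally uniformly, and $n_k\,dt\to\mu$. The firing maps converge to the map $F$ defined by $\int_t^{F(t)}v=L$. Moreover $\mu((t,F(t)])=gL$ for almost every $t$.

*Step 1: the limit has period $L$.* The function $Q(t)=\int_t^{t+L}v-L$ is periodic with zero mean, and

$$(\partial_t+1)^2Q=\mu((t,t+L])-gL .$$

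Where $Q>0$ we have $F(t)<t+L$, so the right side is nonnegative and $e^tQ$ is convex. A convex function cannot be positive between two of its zeros. Hence $Q\equiv0$, $v$ has period $L$, and $F(t)=t+L$. By (3) and (4), also $F_k'\to1$ uniformly.

*Step 2: the limit is not constant.* Suppose that $v\equiv1$. Write $\bar v=\langle v_k\rangle$, $\bar n=\bar v-\varepsilon$, $d=v_k-\bar v$ and $\Delta^2=\langle d^2\rangle>0$. Because the periods are bounded, both $\max|Y_k-\bar v|$ and $\langle Y_k'^2\rangle^{1/2}$ are $O(\nu_k\Delta)$.

Substitute $n_k=d''+2d'+v_k-\varepsilon$ in the two sides of (5), and integrate by parts. Near $x=1$ we have $f'=-L+o(1)$ and $[(x-\varepsilon)f]''=-2\varepsilon L+o(1)$. Therefore

$$\langle n_kf(v_k)\rangle-\bar nf(\bar v)=(L+o(1))\langle d'^2\rangle-(\varepsilon L+o(1))\Delta^2,$$

$$\langle n_kf(Y_k)\rangle-\bar nf(\bar v)=O(\nu_k)\big(\langle d'^2\rangle+\Delta^2\big).$$

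Thus $\langle d'^2\rangle/\Delta^2\to\varepsilon$. The functions $d/\Delta$ converge locally uniformly to some $d_*$ with $\langle d_*\rangle=0$, $\langle d_*^2\rangle=1$ and $\langle d_*'^2\rangle\le\varepsilon$.

We now show that $d_*$ has period $L$. Let $N=d'+2d+(\varepsilon/\bar v)\int d$, with the zero-mean primitive, so that $N'=n_k-(\bar n/\bar v)v_k$. By (3) and (4),

$$\int_t^{F_k(t)}v_k=\int_t^{F_k(t)}Y_k\,dw=\bar vf(\bar v)+O(\nu_k\Delta).$$

Together with (2), this shows that $N\circ F_k-N$ is constant up to $O(\nu_k\Delta)$. Divide by $\Delta$, take the weak limit and differentiate. We find that $d_*(t+L)-d_*(t)$ is a bounded solution of $u''+2u'+\varepsilon u=0$ on the real line, and so it vanishes.

Wirtinger's inequality for $d_*$ now gives $(2\pi/L)^2\le\varepsilon$, contrary to $L<L_c$.

*Step 3: the limit is a cycle.* The nonconstant function $v$ has periods $L$ and $\Pi$, so $iL=j\Pi$ for some positive integers $i,j$. The maps $G_k=F_k^{\,i}-j\Pi_k$, where $F_k^{\,i}$ is the $i$th iterate, tend to the identity. Define

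$$h_k(t)=\frac{w(t)-w(G_k(t))}{i\nu_kL},\qquad b_k=\frac1{i\nu_kL}\int_{G_k(t)}^tn_k .$$

By (2), $b_k$ does not depend on $t$. The function $h_k$ has everywhere the sign of $b_k$. By (3),

$$i\nu_kL\,h_k=j\Pi_k-\sum_{l=0}^{i-1}f(Y_k\circ F_k^{\,l}).$$

Since $Y_k'=\nu_k(v_k-Y_k)$, differentiation gives $h_k'\to v-1$ locally uniformly.

Let $\varphi$ be continuous with compact support. Fubini's theorem and $w'\to v$ give

$$b_k\int\varphi=\frac1{i\nu_kL}\int n_k(t)\Big(\int_t^{G_k^{-1}(t)}\varphi\Big)dt=\int h_k\big(G_k^{-1}(t)\big)\Big[\frac{\varphi(t)}{v(t)}+o(1)\Big]n_k(t)\,dt ,$$

where the error is uniform and supported in a fixed bounded interval.

If $|h_k(0)|\to\infty$, dividing by $h_k(0)$ shows that $\mu$ is proportional to $v\,dt$. Comparing means gives $\mu=gv\,dt$. Then $v''+2v'+\varepsilon v=\varepsilon$, so $v\equiv1$, which Step 2 excludes.

Hence $h_k\to h$ and $b_k\to b$, with $h'=v-1$ and $h\mu=bv\,dt$. The function $h$ has period $L$ and does not change sign. Lemma 1 shows that $(h,v)$ is a cycle. ∎

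## VI. Conclusions and perspectives

In the weak-leak limit, the supercritical bifurcation found in Ref. [4] persists for all $g<4/5$. For larger $g$, partially synchronized states of finite amplitude coexist with a splay state that has no unstable eigenvalue. If $\alpha_*$ is the infimum of the values of $\alpha$ at which pS exists, Theorem 2 says that

$$\frac{\alpha_*}{\alpha_c}\sim\frac{c_*}{2\pi}\,\sqrt{1-g}\;\ln\frac1{1-g}\qquad(g\to1).$$

Linear stability analysis thus misses the existence threshold by an unbounded factor. Periodic states with several bursts, or with any other bounded period, cannot lower the constant $c_*$.

Several questions remain open. We have not shown that the constructed states attract, and the threshold for stable pS may lie above $\alpha_*$. The construction uses a sequence of leaks with badly approximable frequency ratios. The exclusion does not cover aperiodic regimes, or periods that diverge as $\lambda\to0$. Finally, it would be interesting to know whether $\alpha_*=\alpha_c$ for all $g\le4/5$, and how the value $4/5$ moves when the leak is finite.
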